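\documentclass{amsart}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The fractional maximum principle with infinite horizon]{The maximum principle for fractional diffusions with infinite horizon: a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Haadem's sufficient maximum principle for fractional diffusions with infinite horizon and partial information is false as stated. We give two counterexamples. One shows that its sign condition lacks a term, and the other that its transversality condition is too weak. We prove the corrected theorem, under explicit integrability assumptions, from the product rule of ordinary calculus and Gaussian integration by parts. No It\^o formula is used. For a Malliavin differentiable, non-adapted adjoint process, the same argument gives a version without a sign condition.
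\end{abstract}

\maketitle

\section{Introduction}

The problem treated here is to maximize
\[
J(u)=E\left[\int_0^\infty f(t,X(t),u(t),\omega)\,dt\right].
\]
The state $X$ is driven by a fractional Brownian motion with Hurst parameters in $(\frac12,1)$, and the control $u$ is adapted to a given subfiltration $\mathcal E_t$. Theorem 5.1 of Haadem \cite{Haa} asserts that a control $\hat u$ which conditionally maximizes a concave Hamiltonian is optimal, provided that two conditions hold for every competing control. These are a sign condition $I_4\le0$ on a term containing Malliavin derivatives, and a transversality condition $E[\limsup_{T}\hat p(T)\cdot(X(T)-\hat X(T))]\ge0$ on the adjoint process $\hat p$.

We do not prove that statement as printed, because it is false. It fails for a scalar problem with linear dynamics, quadratic cost, additive noise and full information (Example \ref{ex:memory}). It also fails for a second, independent reason (Example \ref{ex:limit}). What we prove, in Theorem \ref{thm:main}, is the inequality
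\[
J(u)-J(\hat u)+\limsup_{T\to\infty}E\big[\hat p(T)\cdot(X(T)-\hat X(T))\big]\le I_4+I_5 ,
\]
where $I_5$ records the correlation between the drifts and the future noise. So the theorem becomes true when $I_4$ is replaced by $I_4+I_5$ and the upper limit is moved outside the expectation. The examples show that neither change can be omitted. We keep the Hamiltonian, the adjoint equation and the generality of \cite{Haa}: any dimension, random coefficients, control in the noise coefficient, and any subfiltration. Integrability is largely implicit in \cite{Haa}. We assume that the equations hold in $L^2$ on bounded time intervals, in the sense of Definitions \ref{def:adm} and \ref{def:adj}, and that two integrals $I_3,I_4$ used there converge absolutely.

For deterministic systems, sufficiency under concavity goes back to Mangasarian \cite{Man}, and the difficulty with conditions at infinity to Halkin \cite{Hal}. For Brownian and jump noise, see \cite{BO} for partial information and \cite{HOP} for its infinite horizon version. Our concavity step is the standard argument of this literature. The form of our transversality condition, and the passage to the limit from a finite horizon, are as in Maslowski and Veverka \cite[Section 4]{MV}.

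In the fractional case, \cite{Haa} follows the finite horizon work of Biagini, Hu, \O ksendal and Sulem \cite{BHOS}, as does \cite{DHA}. The arguments in \cite{Haa,DHA} expand $\hat p\cdot(X-\hat X)$ by a fractional It\^o or integration by parts formula, and this is the step that we simplify. We freeze both stochastic integrals at their terminal values. The two factors then become absolutely continuous, and ordinary calculus applies. Theorem \ref{thm:main} therefore needs no It\^o formula, no white noise spaces, no Malliavin derivatives of the drifts, and no stochastic integrals beyond those in the two equations. Its only input from stochastic analysis is the mean and covariance of the integral, which we derive in a few lines.

Theorem \ref{thm:free} removes the sign condition by changing the adjoint process. The idea of using a non-adapted adjoint process together with its Malliavin derivative is taken from \cite{MOZ} and from Han, Hu and Song \cite{HHS}, who obtain necessary conditions with it. A different sufficient condition, for mean-field equations on a finite horizon, is due to Buckdahn and Jing \cite{BJ}. As in \cite[Theorem 5.1]{Haa}, the adjoint process is assumed to be given. The existence theorem for backward equations in \cite{Haa} is neither used nor examined.

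\section{Preliminaries}

Let $B=(B_1,\dots,B_m)$ consist of independent fractional Brownian motions with Hurst parameters $H_k\in(\frac12,1)$, on the canonical space $(\Omega,\mathcal F,\mathbb P)$ with natural filtration $\mathcal F_t$. All processes are jointly measurable. For matrices we write $\alpha:\gamma=\sum_{i,k}\alpha_{ik}\gamma_{ik}$. Put
\[
\phi_k(s,t)=H_k(2H_k-1)|s-t|^{2H_k-2}.
\]
For $\mathbb R^m$-valued step functions $g,h$, the Wiener integrals $B(g),B(h)$ are centred Gaussian variables with covariance
\[
\langle g,h\rangle=\sum_k\int_0^\infty\!\!\int_0^\infty g_k(s)h_k(t)\phi_k(s,t)\,ds\,dt .
\]

A \emph{polynomial variable} is $F=\varphi(B(h^1),\dots,B(h^l))$, with $\varphi$ a polynomial and $h^i$ step functions. Its derivatives are
\begin{gather*}
DF=\sum_i\partial_i\varphi(B(h^1),\dots,B(h^l))\,h^i,\qquad
D^\phi_{k,s}F=\int_0^\infty\phi_k(s,r)(DF)_k(r)\,dr,\\
D_hF=\langle DF,h\rangle=\sum_k\int_0^\infty h_k(s)D^\phi_{k,s}F\,ds ,
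\end{gather*}
and its Wick product with $B(h)$ is $F\diamond B(h)=FB(h)-D_hF$. Finite-dimensional Gaussian integration by parts gives $E[FB(h)]=E[D_hF]$. Applied to a product $FG$ of polynomial variables, this reads
\begin{equation}\label{eq:gauss}
E\big[G\,(F\diamond B(h))\big]=E[F\,D_hG].
\end{equation}

\section{The fractional integral in $L^2$}

The construction of the integral and Lemma \ref{lem:cov} are standard; see \cite{DHP} and \cite[Section 1.3]{Nua}. We include them so that the whole proof can be read here.

\subsection{Construction and covariance}
Fix $T<\infty$. A \emph{simple process} is a finite sum of terms $Fh$, with $F$ a polynomial variable and $h$ a step function on $[0,T]$. Its integral is defined by linearity from $\int_0^TFh\,dB=F\diamond B(h)$. Let $\mathbb L_T$ be the closure of the simple processes in the norm
\[
\|\psi\|_T^2=E\int_0^T\!\!\int_0^T\Big(\sum_k|\psi_k(s)\psi_k(t)|\phi_k(s,t)+\sum_{j,k}|D^\phi_{j,s}\psi_k(t)|^2\Big)ds\,dt .
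\]
This is a space of processes, since $D^\phi$ is closable by \eqref{eq:gauss}.

\begin{lemma}[Covariance]\label{lem:cov}
The integral extends continuously to a map $\mathbb L_T\to L^2(\mathbb P)$. It has mean zero, and for $\psi,\chi\in\mathbb L_T$,
\begin{multline}\label{eq:cov}
E\Big[\int_0^T\psi\,dB\int_0^T\chi\,dB\Big]\\
=E\int_0^T\!\!\int_0^T\Big(\sum_k\psi_k(t)\chi_k(s)\phi_k(s,t)+\sum_{j,k}D^\phi_{j,s}\psi_k(t)\,D^\phi_{k,t}\chi_j(s)\Big)ds\,dt .
\end{multline}
\end{lemma}

\begin{proof}
We have $D_h(G\diamond B(g))=G\langle g,h\rangle+(D_hG)\diamond B(g)$. Two applications of \eqref{eq:gauss} therefore give
\[
E\big[(F\diamond B(h))(G\diamond B(g))\big]=E[FG]\langle g,h\rangle+E[D_gF\,D_hG].
\]
This is \eqref{eq:cov} for $\psi=Fh$ and $\chi=Gg$, and bilinearity gives it for simple processes. By Cauchy--Schwarz, $E(\int_0^T\psi\,dB)^2\le\|\psi\|_T^2$, so the integral and the identity extend by continuity. The mean is zero by \eqref{eq:gauss} with $G=1$.
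\end{proof}

This is the fractional Wick--It\^o--Skorohod integral. The last bound also shows that $t\mapsto\int_0^t\psi\,dB$ is continuous in $L^2(\mathbb P)$, and we choose a measurable version. Matrices are integrated row by row.

\subsection{A product rule}
The next lemma takes the place of the It\^o formula. It requires neither adaptedness nor any Gaussian structure.

\begin{lemma}[Product rule]\label{lem:prod}
Let $M,N$ be $\mathbb R^n$-valued processes on $[0,T]$ that start at $0$ and are bounded in $L^2(\mathbb P)$. Let $\beta,\lambda\in L^1(0,T;L^2(\mathbb P))$ and $p(0)\in L^2(\mathbb P)$, and put
\[
Y(t)=\int_0^t\beta\,ds+M(t),\qquad p(t)=p(0)-\int_0^t\lambda\,ds+N(t).
\]
Then
\begin{equation}\label{eq:prod}
E[p(T)\cdot Y(T)]=E\int_0^T(p\cdot\beta-\lambda\cdot Y)\,dt+E\big[(p(0)+N(T))\cdot M(T)\big]+R_T,
\end{equation}
where
\begin{equation}\label{eq:R}
R_T=E\int_0^T\Big[\beta(t)\cdot\big(N(T)-N(t)\big)-\lambda(t)\cdot\big(M(T)-M(t)\big)\Big]dt .
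\end{equation}
\end{lemma}

\begin{proof}
The processes
\begin{align*}
y(t)&=M(T)+\int_0^t\beta\,ds=Y(t)+M(T)-M(t),\\
\pi(t)&=p(0)+N(T)-\int_0^t\lambda\,ds=p(t)+N(T)-N(t)
\end{align*}
have absolutely continuous paths. Hence, path by path,
\[
\pi(T)\cdot y(T)=\pi(0)\cdot y(0)+\int_0^T(\pi\cdot\beta-\lambda\cdot y)\,dt .
\]
Substitute and take expectations. Every term is integrable by Cauchy--Schwarz.
\end{proof}

\begin{remark}\label{rem:R}
If $M,N$ are martingales and $\beta,\lambda$ are adapted, then $R_T=0$. A fractional integral over $[t,T]$ has mean zero, but it need not be orthogonal to $\mathcal F_t$-measurable variables, so $R_T$ does not vanish in general. This term is missing from the product formula in the proof of \cite[Theorem 5.1]{Haa}, and from the one stated in \cite[Proposition 3.1]{DHA}. In a complete application of the fractional It\^o formula it would come from the $\phi$-derivatives of the drifts.
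\end{remark}

\section{The infinite horizon maximum principle}

\subsection{The control problem}
Let $U\subset\mathbb R^d$ be convex and let $\mathcal E_t\subset\mathcal F_t$ be a subfiltration. The state equation is
\begin{equation}\label{eq:state}
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dB(t),\qquad X(0)=x_0\in\mathbb R^n .
\end{equation}
The coefficients $b,\sigma,f$ take values in $\mathbb R^n,\mathbb R^{n\times m},\mathbb R$ and may depend on $\omega$ in an adapted way.

\begin{definition}[Admissible pair]\label{def:adm}
A $U$-valued $\mathcal E_t$-adapted process $u$ and an adapted solution $X$ of \eqref{eq:state} form an admissible pair if $E\int_0^\infty|f(t,X(t),u(t))|\,dt<\infty$ and, for each $T<\infty$, the drift belongs to $L^1(0,T;L^2(\mathbb P))$ and the rows of $\sigma(\cdot,X,u)$ belong to $\mathbb L_T$.
\end{definition}

Let $\mathcal A$ be any family of admissible pairs; we write $u\in\mathcal A$ for short. Fix $\hat u\in\mathcal A$, with state $\hat X$. It is \emph{optimal} if $J(u)\le J(\hat u)$ for all $u\in\mathcal A$. For $u\in\mathcal A$ with state $X$, put $Y=X-\hat X$ and
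\begin{align*}
\beta(t)&=b(t,X(t),u(t))-b(t,\hat X(t),\hat u(t)),\\
\Sigma(t)&=\sigma(t,X(t),u(t))-\sigma(t,\hat X(t),\hat u(t)),\\
\Delta f(t)&=f(t,X(t),u(t))-f(t,\hat X(t),\hat u(t)).
\end{align*}

Along processes $(\hat p,\hat q)$, the Hamiltonian of \cite{Haa} is
\begin{gather*}
\mathcal H(t,x,v)=f(t,x,v)+b(t,x,v)\cdot\hat p(t)+\sigma(t,x,v):Q(t),\\
Q_{ik}(t)=\int_0^\infty\hat q_{ik}(s)\phi_k(s,t)\,ds .
\end{gather*}
(We omit a summation index of \cite{Haa} on which the summand does not depend. For $m=1$, as in our examples, this changes nothing.) The adjoint equation is
\begin{equation}\label{eq:adj}
d\hat p(t)=-\lambda(t)\,dt+\hat q(t)\,dB(t),\qquad\lambda(t)=\nabla_x\mathcal H(t,\hat X(t),\hat u(t)).
\end{equation}

\begin{definition}[Adjoint pair]\label{def:adj}
An adjoint pair is an adapted solution $(\hat p,\hat q)$ of \eqref{eq:adj} such that, for each $T<\infty$, $\lambda\in L^1(0,T;L^2(\mathbb P))$ and the rows of $\hat q$ belong to $\mathbb L_T$. In particular $\hat p(0)$ is deterministic.
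\end{definition}

With the numbering of \cite{Haa}, let
\begin{align*}
I_3&=\sum_{i,k}E\int_0^\infty\!\!\int_0^\infty\Sigma_{ik}(t)\,\hat q_{ik}(s)\,\phi_k(s,t)\,ds\,dt,\\
I_4&=\sum_{i,j,k}E\int_0^\infty\!\!\int_0^\infty D^\phi_{j,s}\Sigma_{ik}(t)\,D^\phi_{k,t}\hat q_{ij}(s)\,ds\,dt .
\end{align*}
Set $M(t)=\int_0^t\Sigma\,dB$ and $N(t)=\int_0^t\hat q\,dB$. The new term is the upper limit of \eqref{eq:R}:
\[
I_5=\limsup_{T\to\infty}E\int_0^T\Big[\beta(t)\cdot\int_t^T\hat q\,dB-\lambda(t)\cdot\int_t^T\Sigma\,dB\Big]dt\ \in[-\infty,\infty].
\]
The following two conditions are to hold almost surely, for almost every $t$.
\begin{itemize}
\item[(C)] $\mathcal H(t,\cdot,\cdot)$ is differentiable and concave on $\mathbb R^n\times U$.
\item[(M)] The function $v\mapsto E[\mathcal H(t,\hat X(t),v)\mid\mathcal E_t]$ is finite on $U$ and attains its maximum at $v=\hat u(t)$.
\end{itemize}
In (M) we use a regular conditional distribution, so that the function is defined for all $v$ at once.

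In this notation, \cite[Theorem 5.1]{Haa} claims that $\hat u$ is optimal if (C) and (M) hold, $E|\nabla_v\mathcal H(t,\hat X(t),\hat u(t))|^2<\infty$, and
\begin{equation}\label{eq:old}
I_4\le0\quad\text{and}\quad E\Big[\limsup_{T\to\infty}\hat p(T)\cdot Y(T)\Big]\ge0\qquad\text{for all }u\in\mathcal A .
\end{equation}

\subsection{The corrected theorem}

\begin{theorem}[Sufficient maximum principle]\label{thm:main}
Let $\hat u\in\mathcal A$ have an adjoint pair $(\hat p,\hat q)$ for which \textup{(C)} and \textup{(M)} hold. Suppose that the integrals in $I_3$ and $I_4$ converge absolutely for each $u\in\mathcal A$. Then, for each $u\in\mathcal A$,
\begin{equation}\label{eq:main}
J(u)-J(\hat u)+\limsup_{T\to\infty}E[\hat p(T)\cdot Y(T)]\le I_4+I_5 .
\end{equation}
In particular, $\hat u$ is optimal if
\begin{equation}\label{eq:new}
I_4+I_5\le0\quad\text{and}\quad\limsup_{T\to\infty}E[\hat p(T)\cdot Y(T)]\ge0\qquad\text{for all }u\in\mathcal A .
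\end{equation}
\end{theorem}

\begin{proof}
Fix $u\in\mathcal A$. Suppressing $t$, put
\[
\Gamma=\mathcal H(X,u)-\mathcal H(\hat X,\hat u)-\lambda\cdot Y=\Delta f+\hat p\cdot\beta-\lambda\cdot Y+\Sigma:Q .
\]
Each term on the right is integrable on $[0,T]\times\Omega$, because $\hat p$ and $Y$ are bounded in $L^2(\mathbb P)$ on $[0,T]$ and $I_3$ converges absolutely.

\emph{Step 1: $E\,\Gamma(t)\le0$ for almost every $t$.} Work under the conditional distribution given $\mathcal E_t$, for which $u(t)$ and $\hat u(t)$ are constants. By (M), the quotients
\[
\varepsilon^{-1}\big[\mathcal H(\hat X,\hat u+\varepsilon(u-\hat u))-\mathcal H(\hat X,\hat u)\big],\qquad0<\varepsilon\le1,
\]
are integrable with mean at most $0$. By (C), they increase as $\varepsilon\downarrow0$ to the limit $\nabla_v\mathcal H(\hat X,\hat u)\cdot(u-\hat u)$, and this limit is at least $\Gamma$. Monotone convergence gives $E[\Gamma(t)\mid\mathcal E_t]\le0$.

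\emph{Step 2: integration.} Integrate Step 1 over $[0,T]$ and use Lemma \ref{lem:prod} to eliminate $\hat p\cdot\beta-\lambda\cdot Y$. Since $E[\hat p(0)\cdot M(T)]=0$, the result is
\[
E\int_0^T\Delta f\,dt+E[\hat p(T)\cdot Y(T)]\le E[M(T)\cdot N(T)]-E\int_0^T\Sigma:Q\,dt+R_T .
\]
Let $T\to\infty$. By dominated convergence, the integral on the left tends to $J(u)-J(\hat u)$ and the integral on the right tends to $I_3$. By Lemma \ref{lem:cov} and dominated convergence, $E[M(T)\cdot N(T)]\to I_3+I_4$. Taking upper limits gives \eqref{eq:main}.
\end{proof}

The square integrability of $\nabla_v\mathcal H$ assumed in \cite{Haa} was not needed. The argument there omits $I_5$ and interchanges the limit with the expectation. When both steps are justified, the original statement follows.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, the original conditions \eqref{eq:old} imply that $\hat u$ is optimal, provided that for each $u\in\mathcal A$
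\begin{enumerate}
\item[(i)] $I_5\le0$, and
\item[(ii)] $E[\limsup_T\hat p(T)\cdot Y(T)]\le\limsup_TE[\hat p(T)\cdot Y(T)]$.
\end{enumerate}
For \textup{(i)} it suffices that both of the following hold: $\beta$ is deterministic or $\hat q=0$; and $\lambda$ is deterministic or $\Sigma=0$. For \textup{(ii)} it suffices that $\hat p(T)\cdot Y(T)$ converges almost surely and has uniformly integrable negative part.
\end{corollary}

\begin{proof}
Under (i) and (ii), \eqref{eq:old} implies \eqref{eq:new}. The criterion for (i) gives $R_T=0$, because stochastic integrals have mean zero. The criterion for (ii) is Fatou's lemma.
\end{proof}

\subsection{A version without a sign condition}
Let $\mathbb D^{1,2}$ be the closure of the polynomial variables in the norm $\|F\|_{1,2}^2=E[F^2+\langle DF,DF\rangle]$. For $F\in\mathbb D^{1,2}$ and $\psi\in\mathbb L_T$, Cauchy--Schwarz for $\langle\cdot,\cdot\rangle$ gives
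\begin{equation}\label{eq:bound}
\sum_kE\int_0^T|\psi_k(t)D^\phi_{k,t}F|\,dt\le\|\psi\|_T\|F\|_{1,2}.
\end{equation}
So \eqref{eq:gauss} extends by continuity to the duality formula
\begin{equation}\label{eq:dual}
E\Big[F\int_0^T\psi\,dB\Big]=\sum_kE\int_0^T\psi_k(t)D^\phi_{k,t}F\,dt .
\end{equation}
For a random vector $F$ we write $D^\phi_tF$ for the matrix $(D^\phi_{k,t}F_i)_{i,k}$.

\begin{theorem}[Non-adapted adjoint process]\label{thm:free}
Let $\hat u\in\mathcal A$. Let $P(t)=P(0)-\int_0^t\Lambda\,ds$ be an $\mathbb R^n$-valued process, not necessarily adapted, with $P_i(0)\in\mathbb D^{1,2}$ and $\Lambda_i\in L^1(0,T;\mathbb D^{1,2})$ for all $i$ and all $T<\infty$. Put
\begin{gather*}
Z(t)=D^\phi_tP(0)-\int_0^tD^\phi_t\Lambda(s)\,ds,\\
\mathcal K(t,x,v)=f(t,x,v)+b(t,x,v)\cdot P(t)+\sigma(t,x,v):Z(t).
\end{gather*}
Suppose that $\mathcal K$ satisfies \textup{(C)} and \textup{(M)}, that $\Lambda(t)=\nabla_x\mathcal K(t,\hat X(t),\hat u(t))$, and that $\limsup_TE[P(T)\cdot Y(T)]\ge0$ for all $u\in\mathcal A$. Then $\hat u$ is optimal.
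\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:prod} with $N=0$, and then \eqref{eq:dual} and Fubini's theorem, which \eqref{eq:bound} justifies:
\begin{align*}
E[P(T)\cdot Y(T)]&-E\int_0^T(P\cdot\beta-\Lambda\cdot Y)\,dt\\
&=E[P(0)\cdot M(T)]-\int_0^TE\Big[\Lambda(s)\cdot\int_s^T\Sigma\,dB\Big]ds
=E\int_0^T\Sigma:Z\,dt .
\end{align*}
Step 1 above used only (C), (M) and integrability. Applied to $\mathcal K$, it gives $E[\Delta f+P\cdot\beta-\Lambda\cdot Y+\Sigma:Z]\le0$ for almost every $t$. Hence
\[
E\int_0^T\Delta f\,dt+E[P(T)\cdot Y(T)]\le0 ,
\]
and taking upper limits gives $J(u)\le J(\hat u)$.
\end{proof}

\subsection{Examples}
In all three examples $n=m=d=1$, the Hurst parameter $H\in(\frac12,1)$ is arbitrary, and $\phi=\phi_1$. The first two satisfy every hypothesis of \cite[Theorem 5.1]{Haa}, as well as our integrability assumptions, and yet $\hat u$ is not optimal.

\begin{example}[The term $I_5$ cannot be omitted]\label{ex:memory}
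Let $a,c,w$ be smooth nonnegative functions with integral $1$, supported in $(1,2)$, $(2,3)$ and $(3,4)$ respectively. Let $U=[-1,1]$ and $\mathcal E_t=\mathcal F_t$, and allow all progressively measurable $U$-valued controls. Consider
\[
dX(t)=a(t)u(t)\,dt+c(t)\,dB(t),\qquad X(0)=0,\qquad f(t,x,v)=-\tfrac12w(t)x^2 .
\]
With $\eta=\int_1^2au\,dt$ and $\xi=\int_2^3c\,dB$, we have $J(u)=-\frac12E(\eta+\xi)^2$.

Take $\hat u=0$. Then $\lambda(t)=-w(t)\xi$, and \eqref{eq:adj} has the solution
\[
\hat q(t)=-c(t),\qquad\hat p(t)=\xi\int_0^tw\,ds-\int_0^tc\,dB .
\]
The process $\hat p$ is adapted, since its first term is zero for $t\le3$. It vanishes for $t\le2$ and for $t\ge4$. In particular $a\hat p=0$, so
\[
\mathcal H(t,x,v)=-\tfrac12w(t)x^2+c(t)Q(t).
\]
This is concave and does not depend on $v$, so (C) and (M) hold and $\nabla_v\mathcal H=0$. For every control, $\Sigma=0$ gives $I_3=I_4=0$, and $\hat p(T)Y(T)=0$ for $T\ge4$. Thus \eqref{eq:old} holds, and so does the transversality condition in \eqref{eq:new}.

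However, $\xi$ is correlated with the past:
\[
\rho=E[\xi B(1)]=\int_2^3\!\!\int_0^1c(s)\phi(s,r)\,dr\,ds>0 .
\]
Since $E[\xi\mid B(1)]=\rho B(1)$, the number $\kappa=E[\xi\tanh B(1)]=\rho E[B(1)\tanh B(1)]$ is positive. For $0<\varepsilon\le\min(1,\kappa)$, the admissible control $u(t)=-\varepsilon\tanh(B(1))\mathbf 1_{\{t>1\}}$ gives
\[
J(u)-J(\hat u)=-E[\eta\xi]-\tfrac12E\eta^2\ge\varepsilon\kappa-\tfrac12\varepsilon^2>0 .
\]
So $\hat u$ is not optimal. Here $I_5=-E[\eta\xi]=\varepsilon\kappa$, so the two sides of \eqref{eq:main} agree to first order in $\varepsilon$.

Both equations involve only Wiener integrals of smooth functions, so the failure does not depend on how the stochastic integral is defined. Nothing happens after time $4$, so it also occurs on a finite horizon.
\end{example}

\begin{example}[The upper limit cannot be taken inside the expectation]\label{ex:limit}
Let $U=[0,1]$ and let $\mathcal E_t$ be trivial, so that the controls are the measurable functions with values in $U$. Consider
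\[
dX(t)=\mathbf 1_{\{t\le1\}}u(t)\,dt+\mathbf 1_{\{t>1\}}X(t)\,dB(t),\qquad X(0)=0,
\]
with $f(t,x,v)=\mathbf 1_{\{t\le1\}}v$. Then $X(1)=J(u)$, and after time $1$ the state is a geometric fractional Brownian motion (see \cite{HO}):
\[
X(t)=J(u)\exp\big(B(t)-B(1)-\tfrac12(t-1)^{2H}\big),\qquad t\ge1 .
\]
Take $\hat u=0$, $\hat p=-1$ and $\hat q=0$. Then $\mathcal H\equiv0$, so \eqref{eq:adj}, (C) and (M) hold, and $I_3=I_4=I_5=0$. Since $B(t)/t\to0$ almost surely and $2H>1$, we have $\hat p(T)Y(T)=-X(T)\to0$ almost surely for every control. Thus \eqref{eq:old} holds, and so does the sign condition in \eqref{eq:new}. But $J(\hat u)=0$, while the constant control $1$ has $J=1$. Here $E[\hat p(T)Y(T)]=-J(u)$ for $T\ge1$, and \eqref{eq:main} is an equality.
\end{example}

\begin{example}[Finding the optimal control]
Return to Example \ref{ex:memory} with the partial information $\mathcal E_t=\mathcal F_{t\wedge1}$. The improving control found there is still admissible, so \eqref{eq:old} still holds for a control that is not optimal. Theorem \ref{thm:free} identifies an optimal one.

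Let $\zeta=E[\xi\mid\mathcal F_1]$, which lies in the first Wiener chaos, and let $\theta$ be the point of $[-1,1]$ nearest to $\zeta$. As a Lipschitz function of $\zeta$, it belongs to $\mathbb D^{1,2}$ \cite[Proposition 1.2.4]{Nua}. Put
\[
\hat u(t)=-\theta\,\mathbf 1_{\{t>1\}},\qquad P(t)=(\theta-\xi)\int_t^\infty w\,ds .
\]
Then $\hat X(t)=\xi-\theta$ for $t\ge3$, so $\Lambda=-w\hat X=\nabla_x\mathcal K(\hat X,\hat u)$. The function $\mathcal K=-\frac12wx^2+avP+cZ$ is concave, and $P(T)=0$ for $T\ge4$. The part of $E[\mathcal K(t,\hat X(t),v)\mid\mathcal E_t]$ that depends on $v$ is $a(t)(\theta-\zeta)v$. It vanishes if $|\zeta|\le1$, and otherwise it is largest on $[-1,1]$ at $v=-\theta$. Hence (M) holds, and $\hat u$ is optimal.
\end{example}

\end{document}
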